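# A COVERING THEOREM AND NECESSARY CONDITIONS WITHOUT CALMNESS FOR COMPOSITE EQUILIBRIUM CONSTRAINTS WITH SET-VALUED BASES AND FIELDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional multiobjective problems constrained by

$$0\in G(x,y)+Q(x,y),$$

where both terms are set-valued and their sum has the form $F+B\,A(c)$. Here $F$ and $B$ are Lipschitzian, $c$ is of class $C^{1,1}$, and $A$ is a product of subdifferentials of reducible convex functions and of arbitrary maximal monotone mappings of one variable. When an equilibrium splits between the two terms in more than one way, the known Fritz John conditions can hold trivially. For convex ordering and constraint sets, we prove that they hold nontrivially for a suitably chosen splitting, with limiting coderivatives of the separate factors of $A$ and Clarke gradients of the single-valued data. We assume Robinson's constraint qualification and a kernel inclusion that is automatic for lower-level optimality systems. No calmness, metric subregularity, or second-order qualification condition is imposed on the equilibrium system. The result follows from a covering theorem with linear rate. It fails for a general convex function of two variables and for nonconvex constraint sets, and it contains the existence theorem for symmetric Nash equilibria of bimatrix games.

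**Key Words:** Variational analysis, multiobjective optimization, equilibrium constraints, maximal monotone mappings, bilevel programming, coderivatives, covering, fixed points.

## 1 Introduction

Our subject is the following *multiobjective optimization problem with equilibrium constraints* (MOEC) in the variable $z=(x,y)$:

$$
\begin{aligned}
&\text{minimize} && f(z)\\
&\text{subject to} && \varphi(z)\in\Omega,\quad \psi(z)\le 0,\\
&&& 0\in G(z)+Q(z).
\end{aligned}\tag{1}
$$

Both the *base* $G$ and the *field* $Q$ are set-valued. Bao, Gupta, and Mordukhovich (Ref. 1) introduced this model to treat set-valued variational inequalities and bilevel programs with nondifferentiable lower-level costs. For a solution $\bar z$ and any $\bar w\in G(\bar z)\cap(-Q(\bar z))$, they derived a Fritz John rule containing the sum

$$D^*G(\bar z,\bar w)(w^*)+D^*Q(\bar z,-\bar w)(w^*).$$

Such a rule is informative only if $w^*$ and the multipliers of the cost and of the upper-level constraints do not all vanish. Theorem 3.3 of Ref. 1 secures this *enhanced nontriviality* under a qualification condition that includes

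$$D^*G(\bar z,\bar w)(0)\cap\big(-D^*Q(\bar z,-\bar w)(0)\big)=\{0\}.\tag{2}$$

For maximal monotone terms, (2) fails as soon as $\bar w$ is not unique, and the Fritz John rule then holds whatever the cost is; see Remark 4.3. Yet nonuniqueness of $\bar w$ is exactly what a set-valued base makes possible. Bilevel programming meets the same difficulty when the lower-level Lagrange multiplier is not unique.

The usual remedies are lower-level nondegeneracy and calmness; see Refs. 2, 3, and Ref. 4 for a recent use of nondegeneracy. Adam, Henrion, and Outrata (Ref. 5) and Benko and Mehlitz (Ref. 6) showed that calmness becomes much more restrictive when the multiplier is treated as a variable. Gfrerer and Ye (Ref. 7) showed that even the weakest constraint qualifications can fail for that reformulation.

The closest earlier result is Ref. 8, also by Gfrerer and Ye. It allows nonunique multipliers for $C^2$ inequality constraints independent of $x$. It assumes 2-nondegeneracy, a Guignard-type condition, and metric subregularity of the linearized system. Its conclusion has a different form from ours and its first-order constraint qualification is weaker, so neither result contains the other.

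We show that, for a large class of problems, (2) can be dropped without any regularity of the equilibrium system in its place, provided that $\bar w$ is *chosen* rather than prescribed. The class is

$$G(z)+Q(z)=F(z)+B(z)A(c(z)),\tag{3}$$

where $F$ and the matrix $B$ are Lipschitzian and $c$ is of class $C^{1,1}$. Each factor of the product mapping $A$ is either the subdifferential of a reducible convex function or an arbitrary maximal monotone mapping of one variable. This covers the following models.

- Optimality systems of lower-level problems, where $B=\nabla_yc^T$. The constraints may be nonlinear, second-order cone, or semidefinite constraints depending on $x$. The cost may contain maxima, Euclidean norms, and any convex functions of one variable, such as $|t|^{3/2}$.
- Set-valued variational inequalities and other systems without a potential. The mapping $F$ need not be monotone, and $B$ is tied to $\nabla c$ only at the reference point.

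Theorem 3.1 states that a system of type (3) is either solvable with a linear estimate for all small right-hand sides or has a nontrivial multiplier at some splitting. It assumes Robinson's constraint qualification and the inclusion $\ker\nabla c(\bar z)^T\subset\ker B(\bar z)$. Theorem 4.1 deduces enhanced nontriviality for (1) when the ordering set and $\Omega$ are convex. It applies even if the problem has no exact penalty and its linearization has a descent direction. Unlike Ref. 1, we work in finite dimensions and use Clarke gradients for nonsmooth single-valued data.

Several ingredients come from elsewhere. Proving multiplier rules by fixed points and approximating matrices goes back to Halkin and Warga (Refs. 9, 10). Step 3 of our main proof extends the upper estimate of graphical derivatives of Gfrerer and Outrata (Ref. 11). For an orthant, the set $Z(K)$ of Section 2 expresses a one-sided sign rule of the kind found by Harder (Ref. 12). We also use facial reduction (Ref. 13) and Pshenichnyi's idea of upper convex approximations (Ref. 14). Our proof combines these in one fixed point problem, which determines the splitting, the multipliers, and a solution of the nonlinear inclusion together.

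Section 2 collects definitions and two lemmas. Section 3 proves the covering theorem. Sections 4 and 5 apply it to MOECs and to bilevel programs. Section 6 gives examples showing its scope and its limits.

All spaces are Euclidean, and $\mathbb B$ is the closed unit ball. We write $K^\circ$ for the polar of a cone, $\operatorname{ri}$ for the relative interior, and $\sigma_P$ and $\Pi_P$ for the support function of a closed convex set $P$ and the projection onto it.

## 2 Tools of Variational Analysis

For a closed set $S$ and $z\in S$, let $T(z;S)$ be the contingent cone, $\widehat N(z;S)$ its polar (the Fréchet normal cone), and $N(z;S)$ the limiting normal cone; see Refs. 15, 16. The mapping $N(\cdot\,;S)$ has closed graph and respects Cartesian products. If $S$ is a cone, then $N(z;S)\subset N(0;S)$. The *coderivative* of a mapping $A$ is

$$D^*A(v,\lambda)(e):=\{\xi\mid(\xi,-e)\in N((v,\lambda);\operatorname{gph}A)\}.$$

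Clarke's generalized gradient (Ref. 17) is denoted by $\bar\partial$.

**Definition 2.1 (admissible mappings).** *A closed proper convex function $\theta$ is* REDUCIBLE *at $\bar v\in\operatorname{dom}\theta$ if $\theta(v)=\theta(\bar v)+\sigma_P(\Psi(v))$ near $\bar v$, where $P$ is nonempty, closed, and convex, $\Psi$ is of class $C^2$, $\Psi(\bar v)=0$, and $\nabla\Psi(\bar v)$ is surjective. A mapping $A$ is* ADMISSIBLE *at $\bar v=(\bar v_0,\dots,\bar v_s)$ if*

$$A(v)=\partial\theta(v_0)\times A_1(v_1)\times\cdots\times A_s(v_s),$$

*where $\theta$ is reducible at $\bar v_0$ and each $A_i\colon\mathbb R\rightrightarrows\mathbb R$ is maximal monotone. Either kind of factor may be absent.*

Reducibility is the property studied in Refs. 18, 19. It holds for polyhedral functions, the Euclidean norm, the largest eigenvalue, and the indicators of the second-order and semidefinite cones. Admissible mappings are maximal monotone, and their products are admissible after reordering coordinates.

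A maximal monotone graph $\Gamma\subset\mathbb R^2$ containing the origin has Minty's parametrization

$$\gamma(\tau)=(\omega(\tau),\ \tau-\omega(\tau)),\qquad\tau\in\mathbb R,\tag{4}$$

where $\omega$ is nondecreasing and 1-Lipschitzian with $\omega(0)=0$. Let $T^+$ and $T^-$ be the sets of nonzero vectors of $T(0;\Gamma)$ in $\mathbb R^2_+$ and $\mathbb R^2_-$, respectively.

**Lemma 2.2 (normals to monotone curves).** *One has $\eta\in N(0;\Gamma)$ in each of the following cases:*

(a) *$\eta$ is orthogonal to some vector of $T^+\cup T^-$;*

(b) *$\langle\eta,v^+\rangle\le0$ and $\langle\eta,v^-\rangle\le0$ for some $v^+\in T^+$ and $v^-\in T^-$.*

**Proof.** Let $\eta\notin N(0;\Gamma)$ and $g:=\langle\eta,\gamma\rangle$. If $g$ has a local maximum at $\tau$, then $\eta\in\widehat N(\gamma(\tau);\Gamma)$. If $g$ is differentiable at $\tau$, then $\eta-g'(\tau)(1,1)\in\widehat N(\gamma(\tau);\Gamma)$. Hence, on some interval around $0$, the Lipschitzian function $g$ has no local maximum and satisfies $|g'|\ge\varepsilon>0$ almost everywhere.

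Having no local maximum, $g$ is quasiconvex there, so it is monotone on a small interval on each side of $0$. On each side, therefore, either $g(\tau)\ge\varepsilon|\tau|$ throughout or $g(\tau)\le-\varepsilon|\tau|$ throughout. This excludes (a). The second case cannot occur on both sides, which excludes (b). △

For a closed convex cone $K$ put

$$Z(K):=\operatorname{cl}\bigcup_{d\in K}N(d;K)\times T(d;K),\qquad \mathcal N(K):=N\big((0,0);\operatorname{gph}N(\cdot\,;K)\big).$$

The next lemma shows that $Z(K)\subset\mathcal N(K)$ and that the smaller set has a chain rule under a first-order condition alone.

**Lemma 2.3 (splitting of normals).**

(i) *If $P$ is closed and convex and $\lambda\in P$, then $\mathcal N(N(\lambda;P))\subset N((0,\lambda);\operatorname{gph}\partial\sigma_P)$.*

(ii) *If $\mathcal F$ is a nonempty face of a closed convex cone $\mathcal K$, then $Z(\mathcal F)\subset\mathcal N(\mathcal K)$.*

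(iii) *Let $K=\{d\mid Ud\in\mathcal F,\ Vd\le0\}$ for matrices $U,V$ and a closed convex cone $\mathcal F$, and let $Ud^0\in\operatorname{ri}\mathcal F$ for some $d^0\in K$. If $(\zeta,e)\in Z(K)$, then $\zeta=U^T\xi+V^T\beta$ with $\beta\ge0$ and $(\xi,Ue)\in Z(\mathcal F)$.*

**Proof.** (i) The graph of $\partial\sigma_P$ consists of the pairs $(q-\Pi_Pq,\Pi_Pq)$. The directional derivative of $\Pi_P$ at $\lambda\in P$ is the projection onto $T(\lambda;P)$ (Ref. 20). By Moreau's decomposition, the contingent cone to this graph at $(0,\lambda)$ is the graph of the normal cone mapping of $N(\lambda;P)$. It remains to apply the inclusion $N(0;T(z;S))\subset N(z;S)$ from Proposition 6.27 of Ref. 16.

(ii) If $\mathcal F\ne\mathcal K$, there is $\mu\in\mathcal K^\circ$ such that $\mathcal K_1:=\mathcal K\cap\mu^\perp=N(\mu;\mathcal K^\circ)$ contains $\mathcal F$ and has smaller dimension than $\mathcal K$. Assertion (i) with $P=\mathcal K^\circ$ gives $\mathcal N(\mathcal K_1)\subset\mathcal N(\mathcal K)$. By induction, $\mathcal N(\mathcal F)\subset\mathcal N(\mathcal K)$.

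Now let $v,v''\in\mathcal F$, $\xi\in N(v;\mathcal F)$, and $e=a(v''-v)$ with $a\ge0$. Whenever $\mu'\in N(v';\mathcal F)$, we have

$$\langle\xi,v'-v\rangle+\langle e,\mu'\rangle\le a\|v'-v\|\,\|\mu'\|.$$

Thus $(\xi,e)$ is a Fréchet normal to $\operatorname{gph}N(\cdot\,;\mathcal F)$ at $(v,0)$. Taking closures gives $Z(\mathcal F)\subset\mathcal N(\mathcal F)$.

(iii) Let $(\zeta^j,e^j)\to(\zeta,e)$ with $\zeta^j\in N(d^j;K)$ and $e^j\in T(d^j;K)$, and put $L:=\operatorname{span}\mathcal F$. Then $Ue^j\in T(Ud^j;\mathcal F)$. The convex sum and chain rules (Theorems 23.8 and 23.9 of Ref. 21) apply because of $d^0$ and give

$$\zeta^j=U^T(\xi^j+\eta^j)+V^T\beta^j,\qquad \xi^j\in N(Ud^j;\mathcal F)\cap L,\quad\eta^j\in L^\perp,\quad\beta^j\ge0.$$

Choose $\varepsilon>0$ with $Ud^0+\varepsilon(\mathbb B\cap L)\subset\mathcal F$. Since $\xi^j\in\mathcal F^\circ$,

$$\varepsilon\|\xi^j\|\le-\langle\xi^j,Ud^0\rangle\le-\langle\zeta^j,d^0\rangle .$$

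So we may assume $\xi^j\to\xi'$. The polyhedral cone $\{U^T\eta+V^T\beta\mid\eta\in L^\perp,\ \beta\ge0\}$ is closed, and hence $\zeta=U^T(\xi'+\eta)+V^T\beta$ for some such $\eta,\beta$. As $\xi^j+\eta\in N(Ud^j;\mathcal F)$, the vector $\xi:=\xi'+\eta$ has the required property. △

## 3 A Covering Theorem for Composite Mappings

Let $h(z,\lambda):=F(z)+B(z)\lambda$, and let $\Delta$ be a closed convex set. We study the system

$$h(z,\lambda)+r\in\Delta,\qquad\lambda\in A(c(z)).\tag{5}$$

Fix a solution $(\bar z,\bar\lambda)$ for $r=0$, and put $\bar h:=h(\bar z,\bar\lambda)$ and $C:=\nabla c(\bar z)$. We assume the following.

**(A1)** Around $\bar z$, the mappings $F$ and $B$ are Lipschitzian and $c$ is of class $C^{1,1}$. The mapping $A$ is admissible at $c(\bar z)$.

**(A2)** $\ker C^T\subset\ker B(\bar z)$.

**(A3)** $\ker C^T\cap N(c(\bar z);\operatorname{cl}\operatorname{dom}A)=\{0\}$.

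Condition (A3) is Robinson's constraint qualification. The normal cone in it is the recession cone of $A(c(\bar z))$ by Theorem 12.37 of Ref. 16. Thus (A3) says that the closed convex set

$$\Lambda:=\{\lambda\in A(c(\bar z))\mid C^T\lambda=C^T\bar\lambda\}$$

is bounded. By (A2), $h(\bar z,\lambda)=\bar h$ for all $\lambda\in\Lambda$.

We call a one-dimensional factor a *side constraint* if $A_i=N(\cdot\,;\mathbb R_-)$, $c_i(\bar z)=0$, $\bar\lambda_i=0$, and the corresponding column of $B(\bar z)$ is zero.

**Theorem 3.1 (covering or nontrivial multipliers).** *Under* (A1)–(A3) *at least one of the following assertions holds.*

(i) *There are $\kappa,\varepsilon>0$ such that, whenever $\|r\|\le\varepsilon$, system (5) has a solution with $\|z-\bar z\|\le\kappa\|r\|$.*

(ii) *There are $\lambda\in\Lambda$, a unit vector $p\in N(\bar h;\Delta)$, and $\xi$ such that*

$$0\in\bar\partial\langle p,h(\cdot,\lambda)\rangle(\bar z)+C^T\xi,\qquad \xi\in D^*A(c(\bar z),\lambda)\big(B(\bar z)^Tp\big),\tag{6}$$

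*and $\xi_i\ge0$ for every side constraint $i$.*

The extremal principle would give only $(p,\xi)\ne0$. The content of the theorem is that $p\neq0$.

**Proof.** Suppose that (i) fails. Then there are $r_j$ with $0<\|r_j\|\le j^{-2}$ such that

$$\text{(5) with }r=r_j\text{ has no solution satisfying }\|z-\bar z\|\le j\|r_j\|.\tag{7}$$

We derive (ii) in six steps. Subscripts $i=0,\dots,s$ refer to the factors of $A$.

*Step 1: Normalization.* By translation, let $\bar z=0$ and $c_i(0)=0$ for $i\ge1$. Near $c_0(0)$ we have $\partial\theta(v)=\nabla\Psi(v)^T\partial\sigma_P(\Psi(v))$. Replace $\theta$, $c_0$, and $B_0$ by $\sigma_P$, $\Psi\circ c_0$, and $B_0\nabla\Psi(c_0)^T$. This preserves (7), (A1), (A2), and the boundedness of $\Lambda$.

Suppose (6) holds for the new data, with $\tilde\lambda_0,\tilde\xi_0$ in the zeroth factor. Put $\lambda_0:=\nabla\Psi^T\tilde\lambda_0$ and $e:=B_0(0)^Tp$, where the derivatives of $\Psi$ are taken at the original point $c_0(0)$. The new function $\langle p,h(\cdot,\tilde\lambda)\rangle$ differs from the original $\langle p,h(\cdot,\lambda)\rangle$ by a function that is strictly differentiable at $0$ with gradient $C_0^T\nabla^2\langle\tilde\lambda_0,\Psi\rangle e$. The second-order chain rule for surjective inner derivatives (Theorem 1.127 of Ref. 15) gives

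$$\nabla^2\langle\tilde\lambda_0,\Psi\rangle e+\nabla\Psi^T\tilde\xi_0\in D^*\partial\theta(c_0(0),\lambda_0)(e).$$

So (6) holds for the original data. From now on $c(0)=0$ and $\theta=\sigma_P$. By (A2), $B(0)=EC^T$ for some matrix $E$.

*Step 2: Choice of a scale.* Fix $\lambda^\circ\in\operatorname{ri}\Lambda$. For $i\ge1$ let $\Gamma_i:=\operatorname{gph}A_i-(0,\lambda_i^\circ)$, parametrized by $\omega_i$ as in (4). A *scale* is a sequence $t_j>0$, indexed by an infinite subset of $\mathbb N$, such that

$$\|r_j\|/t_j\to0,\qquad t_j/(j\|r_j\|)\to0,\tag{8}$$

and each $\omega_i(t_j\,\cdot)/t_j$ converges locally uniformly to some $\bar\omega_i$. Note that (8) implies $t_j\to0$. By the Arzelà–Ascoli theorem, a subsequence of $\sqrt j\,\|r_j\|$ is a scale. The set of limits $\bar\omega=(\bar\omega_1,\dots,\bar\omega_s)$ of all scales is invariant under $\bar\omega\mapsto\bar\omega(a\,\cdot)/a$ for $a>0$. A diagonal argument shows that it is closed under locally uniform convergence.

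Each $\bar\omega_i$ defines by (4) a curve $\bar\Gamma_i\subset T(0;\Gamma_i)$, with a right half ($\tau\ge0$) and a left half ($\tau\le0$). Call a half *vertical* if $\bar\omega_i$ vanishes on it. We fix a scale with the largest possible number of vertical halves.

On every nonvertical half, $\bar\omega_i(\tau)/\tau$ is then bounded away from zero. Indeed, suppose $\varepsilon_k:=\bar\omega_i(\tau_k)/\tau_k\to0$ on such a half, and put $a_k:=|\tau_k|(\sqrt{\varepsilon_k}+1/k)$. For fixed $\tau$ in this half and large $k$, we have $|a_k\tau|\le|\tau_k|$, so $|\bar\omega_i(a_k\tau)|/a_k\le\sqrt{\varepsilon_k}$. A cluster point of $\bar\omega(a_k\,\cdot)/a_k$ would have one more vertical half.

Consequently, the range $\mathcal K_i$ of $\bar\omega_i$ is one of $\{0\},\mathbb R_-,\mathbb R_+,\mathbb R$. Replace each vertical half of $\bar\Gamma_i$ by the horizontal half-axis on the same side. This gives the graph of a maximal monotone mapping $\widehat A_i$ that has domain $\mathbb R$ and satisfies $\widehat A_i(v)\subset k|v|\mathbb B$ for some $k$. Put $\mathcal K_0:=N(\lambda_0^\circ;P)$ and

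$$K:=\{d\mid C_id\in\mathcal K_i,\ i=0,\dots,s\},\qquad \mathcal A(d):=N(d;K)+\sum_{i\ge1}C_i^T\widehat A_i(C_id).$$

The mapping $\mathcal A$ is monotone with domain $K$. Since $\lambda^\circ\in\operatorname{ri}\Lambda$, for $i\ge1$ we have

$$\lambda\in\Lambda,\ \lambda_i\ne\lambda_i^\circ\ \Longrightarrow\ \lambda_i^\circ\in\operatorname{int}A_i(0)\ \Longrightarrow\ \mathcal K_i=\{0\}.\tag{9}$$

*Step 3: Limits of solutions.* Suppose that

$$\lambda^j\in A(c(t_jd^j)),\quad d^j\to d,\quad\lambda^j\to\lambda\in\Lambda,\quad C^T(\lambda^j-\bar\lambda)/t_j\to n.$$

We claim that $n\in\mathcal A(d)$.

Put $v^j:=c(t_jd^j)/t_j=Cd^j+O(t_j)$ and $\mu^j:=(\lambda^j-\lambda^\circ)/t_j$, so that $C^T\mu^j\to n$. By monotonicity, the numbers $\langle\mu_i^j,v_i^j\rangle$ are nonnegative. Their sum over $i$ is $\langle C^T\mu^j,d^j\rangle+O(1)$, so each of them is bounded.

For $i=0$ this gives $\langle\lambda_0-\lambda_0^\circ,C_0d\rangle=0$. Also $C_0d\in N(\lambda_0;P)$, because $v_0^j\in N(\lambda_0^j;P)$. Hence $C_0d\in\mathcal K_0$.

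If $i\ge1$ and $C_id\ne0$, then $\mu_i^j$ is bounded. So $\lambda_i=\lambda_i^\circ$, and along a subsequence $\mu_i^j\to\mu_i$ with $(C_id,\mu_i)\in\bar\Gamma_i$. Thus $C_id\in\mathcal K_i$ and $\mu_i\in\widehat A_i(C_id)$. In particular, $d\in K$.

Let $I$ consist of $0$ and the indices $i\ge1$ with $C_id=0$. Then

$$\sum_{i\in I}C_i^T\mu_i^j\ \to\ n':=n-\sum_{i\notin I}C_i^T\mu_i,$$

and we must show that $n'\in N(d;K)$.

Take $e\in K$. Clearly $\langle\mu_0^j,C_0e\rangle\le0$. Let $i\in I\setminus\{0\}$ and $C_ie>0$, so that the right half of $\bar\Gamma_i$ is not vertical. If $\mu_i^j\ge\varepsilon>0$ along a subsequence, then

$$v_i^j\ge\omega_i(t_j\varepsilon)/t_j\to\bar\omega_i(\varepsilon)>0,$$

contrary to $C_id=0$. So $\limsup_j\mu_i^jC_ie\le0$. The case $C_ie<0$ is symmetric. Therefore $n'\in K^\circ$.

Finally, $\sum_{i\in I}C_i^T(\lambda_i-\lambda_i^\circ)=0$. Monotonicity with respect to the point $(0,\lambda)$ gives

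$$0\le\frac1{t_j}\sum_{i\in I}\langle\lambda_i^j-\lambda_i,v_i^j\rangle=\Big\langle\sum_{i\in I}C_i^T\mu_i^j,\ d^j\Big\rangle+O(\|\lambda^j-\lambda\|).$$

Hence $\langle n',d\rangle\ge0$, which proves the claim.

*Step 4: A convex-valued choice of test directions.* For $i\ge1$ and $e\in\mathbb R$ put

$$a_i(e):=\sup\{e\mu/v\mid(v,\mu)\in\bar\Gamma_i,\ v>0\},\qquad b_i(e):=\inf\{e\mu/v\mid(v,\mu)\in\bar\Gamma_i,\ v<0\},$$

each being defined when the corresponding half is not vertical. These functions are finite and continuous. Since $T(0;\Gamma_i)$ is closed, $a_i(e)=ek^+$ and $b_i(e)=ek^-$ for some tangent vectors $(1,k^+)$ and $(-1,-k^-)$ to $\Gamma_i$ at $0$. Define

$$
S_i(e):=\begin{cases}
[\min\{a_i(e),b_i(e)\},\,a_i(e)] & \text{if }\mathcal K_i=\mathbb R,\\
\{a_i(e)\} & \text{if }\mathcal K_i=\mathbb R_+,\\
\{b_i(e)\} & \text{if }\mathcal K_i=\mathbb R_-,\\
\{0\} & \text{if }\mathcal K_i=\{0\}.
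\end{cases}
$$

These intervals have two properties:

$$e\mu\le\sigma_{S_i(e)}(v)\quad\text{for all }v\in\mathcal K_i,\ \mu\in\widehat A_i(v),\tag{10}$$

$$\xi'\in S_i(e),\ (\xi'',-e)\in\mathcal N(\mathcal K_i)\ \Longrightarrow\ (\xi'+\xi'',-e)\in N(0;\Gamma_i).\tag{11}$$

Property (10) follows from the definitions. Property (11) follows from Lemma 2.2:

- If $\mathcal K_i=\mathbb R$, then $\xi''=0$. Either $\xi'=a_i(e)$ and case (a) applies, or $b_i(e)\le\xi'\le a_i(e)$ and case (b) applies with $(1,k^+)$ and $(-1,-k^-)$.
- If $\mathcal K_i=\mathbb R_-$, then $\xi''=0$, or $e=0$, or both are positive. Use the tangent vectors $(-1,-k^-)$ and $(0,1)$, with (a) in the first two situations and (b) in the third. The case $\mathcal K_i=\mathbb R_+$ is symmetric.
- If $\mathcal K_i=\{0\}$, then $e=0$ and (a) applies with $(0,1)$.

The compact convex set $S(u):=\sum_{i\ge1}C_i^TS_i(C_iu)$ depends continuously on $u$. For vectors $\zeta,u$ in the space of $z$, define

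$$\hat d(\zeta,u):=\operatorname*{argmin}_{d\in K}\Big\{\tfrac12\|d-\zeta\|^2+\sigma_{S(u)}(d)\Big\},$$

$$\delta(\zeta,u):=\min_{w\in S(u)}\operatorname{dist}\big((\zeta-\hat d-w,\,-u);\,Z(K)\big).$$

Both are continuous. Optimality of $\hat d$ gives $w\in S(u)$ with $\langle w,\hat d\rangle=\sigma_{S(u)}(\hat d)$ and $\zeta-\hat d-w\in N(\hat d;K)$. It follows that

$$\langle\zeta,\hat d\rangle=\|\hat d\|^2+\sigma_{S(u)}(\hat d)\tag{12}$$

and that

$$\delta\le\operatorname{dist}(-u;T(\hat d;K))=\max\{-\langle u,n'\rangle\mid n'\in N(\hat d;K)\cap\mathbb B\}.$$

Therefore the mapping

$$\mathcal R(\zeta,u):=\hat d+\sum_{i\ge1}C_i^T\widehat A_i(C_i\hat d)+\{n'\in N(\hat d;K)\cap\mathbb B\mid\langle u,n'\rangle\le-\delta\}$$

has nonempty convex values. It is locally bounded and has closed graph. By (10) and (12), every $q\in\mathcal R(\zeta,u)$ satisfies

$$q-\hat d\in\mathcal A(\hat d),\qquad\langle\zeta,\hat d\rangle-\langle u,q-\hat d\rangle\ge\|\hat d\|^2+\delta.\tag{13}$$

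*Step 5: The fixed point.* Let $\mathcal J$ be Clarke's generalized Jacobian of $\Upsilon:=(F,B)$ at $0$. Let $\mathcal J(z)$ be the set of minimizers of $\|\Upsilon(z)-\Upsilon(0)-Jz\|$ over $J\in\mathcal J$. The minimum is $o(\|z\|)$, by the mean value theorem and upper semicontinuity of the generalized Jacobian. Writing $Jd=(F'd,B'd)$, put $J_\lambda d:=F'd+(B'd)\lambda$. Then

$$J_\lambda^Tp\in\bar\partial\langle p,h(\cdot,\lambda)\rangle(0).\tag{14}$$

These facts are in Section 2.6 of Ref. 17.

Let $\mathcal M$ be the inverse of the maximal monotone mapping $\lambda\mapsto A^{-1}(\lambda)+CC^T(\lambda-\bar\lambda)$. If $\lambda\in\mathcal M(0)$, monotonicity of $A$ with respect to $(0,\bar\lambda)$ gives $C^T(\lambda-\bar\lambda)=0$. Thus $\mathcal M(0)=\Lambda$ is nonempty and bounded. By Theorem 12.37 and Corollary 12.38 of Ref. 16, $\mathcal M$ is locally bounded with nonempty values near $0$.

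Choose $\rho$ such that $\mathcal R(-J_\lambda^Tp,E^Tp)\subset\rho\mathbb B$ for all $\lambda\in\Lambda+\mathbb B$, $J\in\mathcal J$, and $p\in\mathbb B$. Write $t=t_j$. To each point

$$(d,\lambda,J,p,q)\in(\rho+1)\mathbb B\times(\Lambda+\mathbb B)\times\mathcal J\times\mathbb B\times\rho\mathbb B\tag{15}$$

assign the set of all $(d',\lambda',J',p',q')$ such that

$$
\begin{gathered}
\lambda'\in\mathcal M\big(c(td)+tC(q-d)\big),\qquad d'=q-C^T(\lambda'-\bar\lambda)/t,\qquad J'\in\mathcal J(td),\\
p'\in\partial\operatorname{dist}(\cdot\,;\Delta)\big(h(td,\lambda)+r_j\big),\qquad q'\in\mathcal R(-J_\lambda^Tp,\ E^Tp).
\end{gathered}
$$

For large $j$ this mapping has closed graph and nonempty convex values, and $\operatorname{dist}(\lambda';\Lambda)\le\varepsilon_j\to0$ uniformly on (15). The first two relations give

$$\lambda'\in A\big(c(td)+tC(d'-d)\big).\tag{16}$$

Apply monotonicity to this point and to $(0,\Pi_\Lambda\lambda')$. Since $c(td)-tCd=O(t^2)$, we get $0\le\langle q-d',d'\rangle+O(\varepsilon_j)$. So $\|d'\|\le\rho+1$ for large $j$, and the mapping sends the set (15) into itself.

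Kakutani's theorem yields fixed points $(d^j,\lambda^j,J^j,p^j,q^j)$. Along a subsequence they converge to some $(d,\lambda,J,p,q)$ with $\lambda\in\Lambda$. By (16), $\lambda^j\in A(c(t_jd^j))$. By (7) and (8), $h(t_jd^j,\lambda^j)+r_j\notin\Delta$ for large $j$. Hence

$$\|p^j\|=1,\qquad\langle p^j,\ h(t_jd^j,\lambda^j)+r_j-\bar h\rangle\ge0,\tag{17}$$

and $p$ is a unit vector in $N(\bar h;\Delta)$.

Put $\zeta:=-J_\lambda^Tp$ and $u:=E^Tp$. We have

$$h(t_jd^j,\lambda^j)-\bar h=t_j\big(J^j_{\lambda^j}d^j+E(q^j-d^j)\big)+o(t_j).$$

Dividing the inequality in (17) by $t_j$ and passing to the limit gives

$$\langle\zeta,d\rangle-\langle u,q-d\rangle\le0.\tag{18}$$

Step 3 shows that $q-d\in\mathcal A(d)$. Also $q\in\mathcal R(\zeta,u)$, so $q-\hat d\in\mathcal A(\hat d)$. Monotonicity of $\mathcal A$ forces $d=\hat d$. Now (13) and (18) yield $\hat d=0$ and $\delta=0$. This means that

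$$\zeta=\sum_{i\ge1}C_i^T\xi_i'+\zeta'',\qquad\xi_i'\in S_i(C_iu),\qquad(\zeta'',-u)\in Z(K).\tag{19}$$

*Step 6: Splitting the multiplier.* Let $I_0$ be the set of side constraints. Let $V$ consist of the rows of $C$ indexed by $I_0$, and let $U$ consist of the other rows. Put $\mathcal K:=\prod_{i\notin I_0}\mathcal K_i$, and let $\mathcal F$ be the smallest face of $\mathcal K$ containing $UK$. Then $UK$ meets $\operatorname{ri}\mathcal F$ by Theorem 18.2 of Ref. 21. We claim that

$$K=\{d\mid Ud\in\mathcal F,\ Vd\le0\}.\tag{20}$$

For $i\in I_0$, the cone $\mathcal K_i$ is $\mathbb R_-$ if $\lambda_i^\circ=0$ and $\{0\}$ if $\lambda_i^\circ>0$. So "$\subset$" holds in (20). Let $\eta$ be the part of $\bar\lambda-\lambda^\circ$ outside $I_0$. By (9) and the definition of $\mathcal K_0$, we have $\eta\in\mathcal K^\circ$. Moreover,

$$\langle\eta,Ud\rangle=\sum_{i\in I_0}\lambda_i^\circ C_id\quad\text{for all }d.$$

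The right side vanishes on $K$, so $\mathcal F$ lies in the face $\mathcal K\cap\eta^\perp$. If now $Ud\in\mathcal F$ and $Vd\le0$, the same identity gives $C_id=0$ for all $i\in I_0$ with $\lambda_i^\circ>0$. This proves (20).

By Lemma 2.3(iii) and (ii), $\zeta''=C^T\xi''$, where $\xi_i''\ge0$ for $i\in I_0$ and $(\xi_i'',-C_iu)\in\mathcal N(\mathcal K_i)$ for $i\notin I_0$. Put $\xi_0':=0$ and $\xi:=\xi'+\xi''$. Then (14) and (19) give the first relation in (6). Since $Cu=B(0)^Tp$, it remains to check that each $(\xi_i,-C_iu)$ is a limiting normal to the graph of the $i$th factor at $(0,\lambda_i)$.

- For $i=0$, we have $\mathcal K_0=N(\lambda_0';P)$ for every $\lambda'\in\operatorname{ri}\Lambda$. Apply Lemma 2.3(i) at $\lambda_0'$ and let $\lambda'\to\lambda$.
- For $i\in I_0$, we have $C_iu=0$, so $\xi_i=\xi_i''\ge0$. The vector $(\xi_i,0)$ is a limiting normal at every point of $\{0\}\times\mathbb R_+$.
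- For the other $i$ with $\lambda_i=\lambda_i^\circ$, apply (11).
- For the other $i$ with $\lambda_i\ne\lambda_i^\circ$, (9) gives $\mathcal K_i=\{0\}$ and hence $C_iu=0$. The vector $(\xi_i,0)$ is normal at the relative interior points of the segment $\{0\}\times A_i(0)$, and therefore at all its points.

This proves (ii). △

## 4 Necessary Optimality Conditions for MOECs

Let $\Theta$ be an ordering set containing the origin. As in Ref. 1, a feasible point $\bar z$ of (1) is *locally $(f,\Theta)$-optimal* if there are a neighborhood of $\bar z$ and vectors $r_k\to0$ such that $f(z)-f(\bar z)+r_k\notin\Theta$ for all $k$ and all feasible $z$ in that neighborhood. When $\Theta$ is the nonpositive orthant, every local weak Pareto minimizer has this property. We discard inactive inequalities, so that $\psi(\bar z)=0$.

**Theorem 4.1 (enhanced nontriviality without calmness).** *Let $\bar z$ be locally $(f,\Theta)$-optimal for problem (1) with the structure (3). Assume* (A1). *Let $\Theta$ and $\Omega$ be closed and convex, let $f$ and $\varphi$ be Lipschitzian around $\bar z$, and let $\psi$ be of class $C^{1,1}$. Suppose that every solution $(\eta,\beta)$ of*

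$$\nabla c(\bar z)^T\eta+\nabla\psi(\bar z)^T\beta=0$$

*has the following two properties:*

(a) *$B(\bar z)\eta=0$;*

(b) *$(\eta,\beta)=0$ if $\eta\in N(c(\bar z);\operatorname{cl}\operatorname{dom}A)$ and $\beta\ge0$.*

*Then there are $\lambda\in A(c(\bar z))$ with $F(\bar z)+B(\bar z)\lambda=0$ and multipliers*

$$\nu\in N(0;\Theta),\quad\alpha\in N(\varphi(\bar z);\Omega),\quad\beta\ge0,\quad w^*,\quad\xi\in D^*A(c(\bar z),\lambda)\big(B(\bar z)^Tw^*\big)$$

*such that $(\nu,\alpha,w^*)\ne0$ and*

$$0\in\bar\partial\big(\langle\nu,f\rangle+\langle\alpha,\varphi\rangle+\langle w^*,F+B\lambda\rangle\big)(\bar z)+\nabla c(\bar z)^T\xi+\nabla\psi(\bar z)^T\beta.\tag{21}$$

**Proof.** Append the components of $\psi$ to $c$, with factors $N(\cdot\,;\mathbb R_-)$, zero columns in $B$, and zero components in $\bar\lambda$. They become side constraints. Apply Theorem 3.1 to

$$h:=(f-f(\bar z),\ \varphi,\ F+B\lambda),\qquad\Delta:=\Theta\times\Omega\times\{0\}.$$

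Hypotheses (a) and (b) are (A2) and (A3). Optimality excludes assertion (i) for $r=(r_k,0,0)$. Assertion (ii) with $p=(\nu,\alpha,w^*)$ is the conclusion. △

If $B=\nabla_yc^T$ and $\psi$ depends only on $x$, then (a) holds automatically: it is the $y$-component of the equation for $(\eta,\beta)$.

The next corollary is stated in the terms of Ref. 1. It includes set-valued variational inequalities, where $Q$ is a normal cone mapping.

**Corollary 4.2 (separate coderivatives of the base and the field).** *Let $\bar z=(\bar x,\bar y)$ be locally $(f,\Theta)$-optimal for (1), with $\psi$ absent and $f,\varphi,\Theta,\Omega$ as in Theorem 4.1. Let $G(x,y)=g(x,y)+A_G(y)$ and $Q(x,y)=A_Q(y)$, where $g$ is of class $C^1$ and $A_G,A_Q$ are admissible at $\bar y$. Assume that*

$$N(\bar y;\operatorname{cl}\operatorname{dom}A_G)\cap\big(-N(\bar y;\operatorname{cl}\operatorname{dom}A_Q)\big)=\{0\},$$

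*which is automatic if $A_G$ has nonempty values near $\bar y$. Then there are $\bar w\in G(\bar z)\cap(-Q(\bar z))$, $\nu\in N(0;\Theta)$, $\alpha\in N(\varphi(\bar z);\Omega)$, and $w^*$ with $(\nu,\alpha,w^*)\neq0$ and*

$$0\in\bar\partial\big(\langle\nu,f\rangle+\langle\alpha,\varphi\rangle\big)(\bar z)+D^*G(\bar z,\bar w)(w^*)+D^*Q(\bar z,-\bar w)(w^*).$$

**Proof.** Use Theorem 4.1 with $F=g$, $A=A_G\times A_Q$, $c=(y,y)$, and $B=(I,I)$. The coderivative sum rule with the smooth summand $g$ holds as an equality. △

**Remark 4.3 (failure of the qualification condition).** Suppose that $A$ is maximal monotone and that $A(\bar y)$ contains a segment $[w_1,w_2]$. For $w$ inside this segment and $w'\in A(y)$, monotonicity gives

$$\langle w_k-w,\ y-\bar y\rangle\le\|w'-w\|\,\|y-\bar y\|,\qquad k=1,2.$$

Hence $\pm(w_1-w_2)\in D^*A(\bar y,w)(0)$, and by closedness this extends to the endpoints. So whenever $G(\bar z)\cap(-Q(\bar z))$ in Corollary 4.2 is not a singleton, (2) fails at every $\bar w$. The conclusion of Theorem 3.2 in Ref. 1 then holds with $w^*$ and the cost multiplier equal to zero, regardless of optimality.

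## 5 Applications to Bilevel Programming

Consider the multiobjective bilevel program

$$\text{minimize } f(x,y)\quad\text{subject to}\quad\psi(x)\le0,\quad y\in\operatorname*{argmin}_{y'}\big\{g(x,y')+\vartheta(c(x,y'))\big\},\tag{22}$$

where $\vartheta$ is closed, proper, and convex. Put $L(x,y,\lambda):=g(x,y)+\langle\lambda,c(x,y)\rangle$. Inactive components of $\psi$ are again discarded.

**Theorem 5.1 (normal form for strongly convex lower levels).** *Let $\bar z$ be locally $(f,\Theta)$-optimal for (22), with $\Theta$ closed and convex. Assume that:*

(a) *$f$ is locally Lipschitzian, $g,c,\psi$ are locally $C^{1,1}$, and $\partial\vartheta$ is admissible at $c(\bar z)$;*

(b) *$L(x,\cdot,\lambda)$ is strongly convex with a common modulus $\ell>0$ for all $x$ near $\bar x$ and all $\lambda$ in the range of $\partial\vartheta$;*

(c) *$\ker\nabla_yc(\bar z)^T\cap N(c(\bar z);\operatorname{cl}\operatorname{dom}\vartheta)=\{0\}$, and $\psi$ satisfies the Mangasarian–Fromovitz condition at $\bar x$.*

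*Then there are $\lambda\in\partial\vartheta(c(\bar z))$ with $\nabla_yL(\bar z,\lambda)=0$, a nonzero $\nu\in N(0;\Theta)$, and $\beta\ge0$, $u$, $\xi$ such that*

$$0\in\bar\partial\big(\langle\nu,f\rangle+\langle u,\nabla_yL(\cdot,\lambda)\rangle\big)(\bar z)+\nabla c(\bar z)^T\xi+(\nabla\psi(\bar x)^T\beta,\,0),$$

$$\xi\in D^*\partial\vartheta(c(\bar z),\lambda)\big(\nabla_yc(\bar z)u\big).$$

**Proof.** By (c) and the chain rule (Theorem 10.6 of Ref. 16), $\bar z$ satisfies

$$0\in\nabla_yg(z)+\nabla_yc(z)^T\partial\vartheta(c(z)).$$

By (b), every solution of this inclusion near $\bar z$ solves the lower-level problem. So Theorem 4.1 applies with $F=\nabla_yg$ and $B=\nabla_yc^T$. Its hypothesis (a) is automatic, and its hypothesis (b) follows from (c). We obtain the stated relations with $(\nu,u)\ne0$.

Suppose $\nu=0$. By (b), every $\chi\in\bar\partial\langle u,\nabla_yL(\cdot,\lambda)\rangle(\bar z)$ satisfies $\langle\chi,(0,u)\rangle\ge\ell\|u\|^2$. Coderivatives of maximal monotone mappings are positive semidefinite (Theorem 2.1 of Ref. 22), so $\langle\xi,\nabla_yc(\bar z)u\rangle\ge0$. Multiplying the inclusion by $(0,u)$ gives $u=0$, a contradiction. △

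For convex lower-level inequalities $c_i(x,y)\le0$, the first condition in (c) is Slater's condition. The coderivative relation then consists of the usual M-stationarity signs:

- $\xi_i=0$ if $c_i(\bar z)<0$;
- $\nabla_yc_i(\bar z)u=0$ if $\lambda_i>0$;
- if $c_i(\bar z)=\lambda_i=0$, then $\xi_i$ and $\nabla_yc_i(\bar z)u$ are both positive or have product zero.

No linear independence or constant rank assumption is involved.

## 6 Illustrative Examples and Counterexamples

Throughout this section the cost is scalar and $\Theta=\mathbb R_-$.

**Example 6.1 (a problem with no exact penalty).** For $x,y\in\mathbb R^2$, minimize $x_2$ subject to $y_2=x_1^2$ and

$$y\in\operatorname{argmin}\{\|y\|^2+|y_1y_2|-\langle x,y\rangle\}.$$

The lower-level cost is strongly convex, and its optimality system is

$$x_1=2y_1+\lambda y_2,\qquad x_2=2y_2+\lambda y_1,\qquad\lambda\in\partial|\cdot|(y_1y_2).$$

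A feasible point with $x_1\neq0$ has $y_2>0$, so $x_2=2y_2+|y_1|>0$. The only feasible point with $x_1=0$ is the origin, which is therefore the unique solution.

For $t>0$, the points $x=(2t,-t)$, $y=(t,0)$ solve the lower level, violate the upper-level constraint by $4t^2$, and have cost $-t$. Hence there is no exact penalty, the constraint system is not metrically subregular, and the linearized problem has a descent direction.

Theorem 4.1 nevertheless applies. Here $\nabla c(0)=0$, and (21) reads

$$w^*=(0,\nu),\qquad\lambda\nu=0,\qquad\alpha=-2\nu.$$

Nontriviality forces $\nu>0$ and $\lambda=0$. Thus exactly one of the lower-level multipliers $\lambda\in[-1,1]$ works, and it is not an extreme point.

Factors of dimension one are arbitrary in Definition 2.1. The next example shows that this cannot be extended to dimension two.

**Example 6.2 (failure for a convex function of two variables).** Consider the finite convex semialgebraic function

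$$\theta(v):=\max_{\tau\ge0}\{\tau v_1+2\tau^2v_2-\tau^4\}.$$

Put $\tau_0:=(2\max\{v_2,0\}/3)^{1/2}$. If $v_1<-2\tau_0^3$, the only maximizer is $0$. If $v_1=-2\tau_0^3$, the maximizers are $0$ and $\tau_0$. Otherwise the maximizer is the unique $\tau>\tau_0$ with $v_1=4\tau^3-4\tau v_2$. Therefore $\operatorname{gph}\partial\theta$ consists of the points

$$(4m^3-4mv_2-\rho,\ v_2,\ \tau,\ 2\tau m),\qquad m:=\max\{\tau,\tau_0\},\quad\tau,\rho\ge0,\quad\tau\rho=0.$$

Varying $v_2$ with $\tau$ and $\rho$ fixed gives a curve in the graph through each of its points. The one-sided derivatives of this curve have the form $(\varepsilon,1,0,k)$ with $|\varepsilon|\le4m$ and $0\le k\le2/3$. Testing Fréchet normals against both directions of the curve and passing to the limit, we obtain

$$\xi\in D^*\partial\theta(0,0)(u)\ \Longrightarrow\ |\xi_2|\le\tfrac23|u_2|.\tag{23}$$

Now let $x\in\mathbb R$, and minimize $x-2y_2$ subject to

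$$y\in\operatorname{argmin}\{\tfrac12\|y\|^2-xy_2+\theta(y)\mid y_1=0\}.$$

Since $\theta(0,y_2)=\max\{y_2,0\}^2$, the upper-level cost equals $|y_2|$ on the feasible set. So the origin is optimal.

Take $g=(y_1,y_2-x)$, $A_G=\partial\theta$, and $A_Q=N(\cdot\,;\{0\}\times\mathbb R)$. All hypotheses of Corollary 4.2 hold except admissibility of $A_G$, and $\bar w=0$ is unique. The conclusion would require $w_1^*=0$, $w_2^*=\nu$, and $\xi_2=w_2^*$ for some $\xi\in D^*\partial\theta(0,0)(w^*)$. By (23), this forces $(\nu,w^*)=0$.

The following example adapts the classical continuous multifunction without fixed points (Ref. 23). A related conflict between topological and variational arguments appears in Ref. 24.

**Example 6.3 (failure for a nonconvex constraint set).** For $x,y\in\mathbb R^3$, take the strongly convex lower-level cost

$$\|y\|^2-\langle x,y\rangle+|y_0y_1|+|y_0y_2|.$$

Define the linear mapping $\varphi=(t,m,v)$ by $t:=y_0$, $m_i:=x_i-2y_i$, and $v_i:=x_i-y_i$ for $i=1,2$. Let $v^\perp$ be $v$ rotated by a right angle. Minimize $-t$ subject to the lower level and to $\varphi\in\Omega$, where

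$$\Omega:=\Big\{(t,m,v)\ \Big|\ \|v\|=t,\ \|m\|\le2t,\ \min_\pm\langle m,v\pm v^\perp\rangle\le t^2/2\Big\}.$$

The lower-level conditions give $m=t\lambda$ with $\lambda_i\in\partial|\cdot|(t(v_i-t\lambda_i))$. If $t>0$ and $\|v\|=t$, they imply $m=v$, which violates the last inequality in $\Omega$. Thus the origin is the only feasible point, and it is optimal.

We claim that every $(\tau,\mu,0)\in N(0;\Omega)$ satisfies $\tau\le-2\|\mu\|$. Such a vector is either a Fréchet normal at $0$ or a limiting normal at a point with $t=1$. In the first case the claim holds because every $m\in2\mathbb B$ occurs in some $(1,m,v)\in\Omega$.

In the second case, if the last constraint is active, $\Omega$ is locally a union of one or two pieces, one for each sign attaining the minimum. On each piece, the derivative of that constraint along the rotation of $v$ has modulus at least $1/2$, while the other two constraints are invariant under the rotation. So the constraint gradients are independent. A normal with zero $v$-component can then involve only the gradient of $\|m\|-2t$, and the same holds if the last constraint is inactive. This proves the claim.

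For fixed $\lambda\in[-1,1]^2$, the mapping $\varphi$ sends the solutions of the lower-level equations onto $\{(t,t\lambda,v)\mid t\in\mathbb R,\ v\in\mathbb R^2\}$. Hence (21) would give $\alpha=(\tau,\mu,0)$ with $\tau+\langle\mu,\lambda\rangle=\nu\ge0$. As $\|\lambda\|<2$, the claim yields $\alpha=0$ and $\nu=0$, and then $w^*=0$. So convexity of $\Omega$ cannot be dropped.

By homogeneity and compactness, the origin also minimizes $-t+k\operatorname{dist}(\varphi;\Omega)$ over the lower-level solutions for large $k$. The limiting subgradients of $\operatorname{dist}(\cdot\,;\Omega)$ at $0$ lie in $N(0;\Omega)$. Therefore $\bar\partial$ in (21) cannot be replaced by the limiting subdifferential.

Our last result shows that the choice of $\lambda$ is itself an equilibrium problem. The construction follows the idea of Uzawa's equivalence theorem (Ref. 25).

**Theorem 6.4 (Nash equilibria as multipliers).** *For every $n\times n$ matrix $M$ there is a bilevel program with linear upper-level constraints, a convex quadratic upper-level cost, and a strongly convex lower level that has the following properties. It satisfies the hypotheses of Theorem 4.1, and its unique solution is the origin. The vectors $\lambda$ for which the conclusion of Theorem 4.1 holds are exactly the symmetric Nash equilibria of the game $(M,M^T)$.*

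**Proof.** Let $y=(a,e,a',e')\in(\mathbb R^n)^4$, and let the lower level minimize

$$\|y\|^2-\langle x,y\rangle+\max_j(a_je_j+a_j'e_j').$$

Denote the componentwise product by $\circ$. The optimality system is

$$x-2y=(\lambda\circ e,\ \lambda\circ a,\ \lambda\circ e',\ \lambda\circ a'),$$

where $\lambda$ maximizes $\langle\cdot\,,a\circ e+a'\circ e'\rangle$ over the unit simplex. Let $m$ and $m'$ be the second and fourth blocks of $x-2y$. The upper level has a further variable $\pi\in\mathbb R^n$. With $t:=\sum_j\pi_j$, it minimizes $\sum_jm_j'+\|\pi\|^2$ subject to

$$\pi\ge0,\qquad a=t\mathbf 1,\qquad e=\pi-m,\qquad a'=Mm-M^T\pi,\qquad e'=0.$$

For fixed $\lambda$, the upper- and lower-level equations form a nonsingular triangular system in $(y,x-2y)$. Solving it gives $m=t\lambda$ and

$$\sum_jm_j'=\big\langle(\lambda^TM\lambda)\mathbf 1-M\lambda,\ \pi\big\rangle.\tag{24}$$

At a feasible point, $\lambda$ maximizes $t\langle\cdot\,,\pi-t\lambda\rangle$ over the simplex. If $t>0$, comparison with $\pi/t$ gives $\pi=t\lambda$. So (24) vanishes on the feasible set, and the origin is the unique solution.

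At the origin, $\nabla c=0$ and every point of the simplex is a lower-level multiplier. Nonsingularity excludes $\nu=0$ in (21). For $\nu>0$, condition (21) says that the linear form (24) is nonnegative on $\pi\ge0$. This is the equilibrium condition $M\lambda\le(\lambda^TM\lambda)\mathbf 1$. △

By Ref. 26 and the standard symmetrization of bimatrix games, computing the multiplier $\lambda$ in this family is PPAD-hard, even though the optimal solution is known.
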